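\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\NE}{\mathsf{NE}}
\newcommand{\br}{\mathrm{br}}
\newcommand{\sign}{\operatorname{sign}}

\title{A Short Convergence Proof for Decentralized\\ Actor-Critic Learning in Markov Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maheshwari, Wu, Pai and Sastry showed that independent actor-critic learners in a discounted Markov potential game approach the smallest super-level set of the potential containing the $\epsilon$-Nash equilibria, when their total exploration probability is below a constant times $\epsilon$. Their proof rests on two-timescale asynchronous stochastic approximation with differential inclusions. We give a short proof, under the same assumptions, that never leaves discrete time. It applies one scalar drift lemma three times: to the visit counters, to the critics and to the potential. We also correct the constant. An example shows that it must depend on the ratio between the players' step sizes, which the printed constant does not.
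\end{abstract}

\section{Introduction}
In a Markov game, the simplest thing a player can do is to ignore the others and run a single-agent learning algorithm on the states and rewards that she sees. \citet{MWPS} studied what happens when every player in a Markov potential game (MPG) does this with an actor-critic algorithm. Their main theorem says that, if exploration is rare enough, the potential is asymptotically at least its smallest value on the set of $\epsilon$-Nash equilibria.

The proof passes to continuous time. It checks the seven groups of hypotheses of the two-timescale asynchronous theory of \citet{PL}, which builds on \citet{BHS}, and then studies a differential inclusion with the policy gradient formula. The extension to general-sum games in \citet{MWS} takes the same route, and we know of no other proof. Yet the conclusion is a one-sided bound on a single real sequence. So we ask:

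\begin{quote}
\emph{Can the theorem be read off from the expected change of the potential in one step of the algorithm?}
\end{quote}

In this article we show that it can. Lemma~\ref{lem:drift} says that a bounded process with small steps, which drifts down whenever it is positive, is asymptotically non-positive. We apply it to
\begin{itemize}
\item[(i)] each \emph{visit frequency}, to see that the asynchronous step sizes are comparable;
\item[(ii)] each coordinate of the \emph{critic error}, to see that the error vanishes;
\item[(iii)] the \emph{shortfall of the potential} from the target level, which gives the theorem.
\end{itemize}
The argument needs no limiting dynamical system, stationary distribution or policy gradient formula. Its only probabilistic tool is the maximal inequality for non-negative supermartingales.

The algorithm, the assumptions and the limit set in Theorem~\ref{thm:main} are those of \citet{MWPS}. The constant in the bound on exploration differs from theirs in two respects. First, their constant ignores the ratio $R$ between different players' step sizes, and with that constant the statement is false (Proposition~\ref{prop:example}). We divide by $R$. Second, they define $\epsilon$-equilibria by testing all initial distributions, whereas their proof and their mismatch coefficient $D$ involve only the given distribution $\mu$. We treat both definitions, letting $D$ range over the distributions that are tested. For $R=1$ and the definition that their proof uses, we allow slightly more exploration than they do.

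\subsection{Additional related works}
The theorem and the plan of treating the critic before the actor are due to \citet{MWPS}. So is the idea of combining a sensitivity bound for $Q$-functions with the performance difference identity of \citet{KL}; Lemma~\ref{lem:game} is a condensed form of their estimates. Expanding the potential along discrete best-response steps goes back to \citet{MS}. \citet{COP} used it to obtain convergence of fictitious play to a super-level set in static near-potential games. The shrinking bounds in the proof of Lemma~\ref{lem:critic} follow the analysis of Q-learning by \citet{Tsitsiklis}.

Lemma~\ref{lem:drift} is of a classical type \citep{RS,Hajek}, and we claim no novelty for it. Recent relatives treat convergence to a set \citep{LXZ}, step sizes with a summable $p$-th power \citep{NNNM}, and two timescales \citep{Vidyasagar}. Discrete-time drift arguments were used for zero-sum Markov games by \citet{Chen}. For other algorithms, \citet{DAS} prove convergence to approximate equilibria in identical-interest games, and \citet{Etesami} gives finite-time guarantees in Markov $\alpha$-potential games.

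\subsubsection*{Outline}
Section~\ref{sec:model} fixes notation. Section~\ref{sec:result} contains the dynamics, the theorem and its entire proof. Section~\ref{sec:example} gives the counterexample to the printed constant, and Section~\ref{sec:conclusion} concludes. The appendix verifies the counterexample and is not needed for the theorem.

\section{Model}\label{sec:model}
A Markov game has finite sets $I=\{1,\dots,|I|\}$ of players, $S$ of states and $A_i$ of actions, stage payoffs $u_i(s,a)$, transition probabilities $P(s'|s,a)$, and a discount factor $\delta\in(0,1)$. The initial state has law $\mu$. Put $u_{\max}=\max_{i,s,a}|u_i(s,a)|$, which we take to be positive, and $U=u_{\max}/(1-\delta)$.

Let $\Pi_i=\Delta(A_i)^S$ be the set of stationary policies of player $i$, and $\Pi=\prod_i\Pi_i$. A profile $\pi\in\Pi$ induces a transition matrix $P^\pi$ on $S$. For an initial distribution $\rho$, viewed as a row vector, the value and the discounted state distribution are
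\[
V_i(\rho,\pi)=\E\sum_{k\ge0}\delta^ku_i(s^k,a^k),\qquad
d^\pi_\rho=(1-\delta)\sum_{k\ge0}\delta^k\rho\,(P^\pi)^k .
\]
Both are continuous in $\pi$, and $d_\rho^\pi\ge(1-\delta)\rho$. We identify a state with the point mass on it.

\begin{definition}[Markov potential game, \citealp{Leonardos}]
The game is an MPG if some $\Phi:S\times\Pi\to\mathbb R$ satisfies $\Phi(s,\pi')-\Phi(s,\pi)=V_i(s,\pi')-V_i(s,\pi)$ for all $s$ whenever $\pi$ and $\pi'$ differ only in the policy of player $i$. We write $\Phi(\mu,\pi)=\sum_s\mu(s)\Phi(s,\pi)$.
\end{definition}

\begin{definition}[$\epsilon$-Nash equilibrium]
Fix $M=\Delta(S)$ or $M=\{\mu\}$. For $\epsilon\ge0$, let $\NE(\epsilon)$ be the set of $\pi\in\Pi$ such that $V_i(\rho,\pi_i',\pi_{-i})\le V_i(\rho,\pi)+\epsilon$ for all $i\in I$, $\pi_i'\in\Pi_i$ and $\rho\in M$.
\end{definition}

The definition stated in \citet{MWPS} is $M=\Delta(S)$. The one used in their proof, and stated in \citet{MWS}, is $M=\{\mu\}$. Everything below holds for both. The set $\NE(\epsilon)$ is compact, and it is non-empty because every finite discounted Markov game has a stationary profile that is an equilibrium from every state \citep{Fink}.

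\section{Independent and Decentralized Learning Dynamics}\label{sec:result}
For $q\in\mathbb R^{S\times A_i}$ and $\pi\in\Pi$, define
\begin{equation}\label{eq:T}
(\T_i^\pi q)(s,a_i)=\E\big[u_i(s,a_i,a_{-i})+\delta\,q(s',a_i')\big],
\end{equation}
where $a_{-i}\sim\pi_{-i}(s)$, $s'\sim P(\cdot|s,a_i,a_{-i})$ and $a_i'\sim\pi_i(s')$. This map is a $\delta$-contraction for $\|\cdot\|_\infty$. Its fixed point is the \emph{$Q$-function} $Q_i(\pi)=(Q_i(s,a_i;\pi))_{s,a_i}$, which satisfies $\|Q_i(\pi)\|_\infty\le U$ and $V_i(s,\pi)=\pi_i(s)^\top Q_i(s;\pi)$. The gain from the best one-stage deviation is
\[
g_i(s;\pi)=\max_{a_i}Q_i(s,a_i;\pi)-V_i(s,\pi)\ \ge0 .
\]

\subsection{Learning Dynamics}
Player $i$ has an exploration probability $\theta_i\in(0,1)$ and step sizes $\alpha_i(n),\beta_i(n)\in(0,1)$ for $n\ge0$. She starts from $q_i^0=0$ and any policy $\pi_i^0$. Let $n^t(s)$ and $n_i^t(s,a_i)$ count the stages before $t$ at which $s$, respectively $(s,a_i)$, occurred, and put
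\[
\alpha_i^t(s,a_i)=\alpha_i\big(n_i^t(s,a_i)+1\big),\qquad \beta_i^t(s)=\beta_i\big(n^t(s)+1\big).
\]
At stage $t$ the players see $s^t$ and independently draw $a_i^t$ from
\[
\pi_i^{t,\theta}(s^t)=(1-\theta_i)\pi_i^t(s^t)+\theta_i\,\mathrm{Unif}(A_i),
\]
except that they do not explore at stage $0$. Then $s^{t+1}\sim P(\cdot|s^t,a^t)$, and
\begin{align}
q_i^{t+1}(s^t,a_i^t)&=q_i^t(s^t,a_i^t)+\alpha_i^t(s^t,a_i^t)\big[u_i(s^t,a^t)+\delta\,\pi_i^t(s^{t+1})^\top q_i^t(s^{t+1})-q_i^t(s^t,a_i^t)\big],\label{eq:critic}\\
\pi_i^{t+1}(s^t)&=\pi_i^t(s^t)+\beta_i^t(s^t)\big[\br_i^t-\pi_i^t(s^t)\big].\label{eq:actor}
\end{align}
All other entries stay fixed. Here $\br_i^t$ maximizes $x^\top q_i^t(s^t)$ over $x\in\Delta(A_i)$, with ties broken at stage $t$ by any rule. This is Algorithm~1 of \citet{MWPS}. By induction, $\|q_i^t\|_\infty\le U$.

\subsection{Convergence Analysis}

\begin{assumption}\label{as:basic}
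$\mu$ has full support, and $\zeta:=\min_{s,a,s'}P(s'|s,a)>0$.
\end{assumption}

\begin{assumption}\label{as:step}
For all $i,j\in I$:
\begin{itemize}
\item[(i)] $\alpha_i$ and $\beta_i$ are non-increasing, and $\sum_n\alpha_i(n)=\sum_n\beta_i(n)=\infty$;
\item[(ii)] $\sum_n(\alpha_i(n)^p+\beta_i(n)^p)<\infty$ for some integer $p\ge2$;
\item[(iii)] for each $x\in(0,1)$, a finite number $A_x$ exceeds both $\sup_n\alpha_i(\lfloor xn\rfloor)/\alpha_i(n)$ and $\sup_n\beta_i(\lfloor xn\rfloor)/\beta_i(n)$;
\item[(iv)] $\beta_i(n)/\alpha_j(n)\to0$;
\item[(v)] the sequences $\alpha_i(n)/\alpha_j(n)$ and $\beta_i(n)/\beta_j(n)$ are bounded.
\end{itemize}
\end{assumption}

Taking one integer exponent in (ii) loses nothing, since the step sizes are below $1$. We set $A_1=1$ to cover games with one state. Define
\[
R=\sup_{i,j,n}\frac{\beta_i(n)}{\beta_j(n)},\qquad
\eta=\frac{\zeta}{RA_\zeta},\qquad
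D=\frac1{1-\delta}\ \sup_{\rho\in M,\;i,\;\pi_{-i},\;s}\frac{d_\rho^{\pi_i^\dagger,\pi_{-i}}(s)}{\mu(s)},
\]
where $\pi_i^\dagger$ is a maximizer of $V_i(\rho,\cdot\,,\pi_{-i})$.

\begin{theorem}\label{thm:main}
Consider an MPG, suppose that Assumptions~\ref{as:basic} and~\ref{as:step} hold, and let $\epsilon>0$. If
\begin{equation}\label{eq:theta}
\Theta:=\sum_{i\in I}\theta_i<\epsilon\cdot\frac{\eta(1-\delta)^3}{4u_{\max}|I|D},
\end{equation}
then with probability one $\pi^t$ converges to the set
\[
\Pi^*_\epsilon=\{\pi\in\Pi:\Phi(\mu,\pi)\ge m_\epsilon\},\qquad m_\epsilon=\min_{\pi\in\NE(\epsilon)}\Phi(\mu,\pi).
\]
Moreover, $\NE(\epsilon)\subseteq\Pi^*_\epsilon\subseteq\Pi^*_{\epsilon'}$ whenever $0\le\epsilon\le\epsilon'$.
\end{theorem}

In particular, if $\Pi^*_\epsilon\subseteq\NE(\tilde\epsilon)$, then $\pi^t$ converges to $\NE(\tilde\epsilon)$. This is the corollary drawn in \citet{MWPS}.

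\begin{remark}[The printed constant]\label{rem:constant}
Let $D_\mu$ be the value of $D$ for $M=\{\mu\}$. The condition in \citet{MWPS} is $\Theta<L\epsilon$, where
\begin{equation}\label{eq:L}
L=\frac{\eta_0(1-\delta)^3}{4u_{\max}|I|\,\big(D_\mu+(1-\delta)\eta_0\big)},\qquad \eta_0=\frac\zeta{A_\zeta}.
\end{equation}
For $R=1$ and $M=\{\mu\}$ it implies \eqref{eq:theta}. In general, Assumption~\ref{as:step}(iii) specifies $A_\zeta$ only as an upper bound, so $(RD/D_\mu)A_\zeta$ is admissible too. With this choice in \eqref{eq:L}, Theorem~\ref{thm:main} gives their statement word for word, for either $M$. By Proposition~\ref{prop:example}, it does not hold for every admissible choice.
\end{remark}

We begin the proof with the drift lemma. ``Eventually'' means almost surely for all large $t$. We use the maximal inequality $\Pr(\sup_{k\ge t}W_k\ge\gamma)\le\E W_t/\gamma$, valid for every non-negative supermartingale $W$ and every $\gamma>0$.

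\begin{lemma}[Drift]\label{lem:drift}
Let $h_t>0$ be numbers with $\sum_th_t=\infty$ and $\sum_th_t^p<\infty$ for an integer $p\ge2$. Let $X_t\in[-B,B]$ be adapted to a filtration $(\F_t)$, and let $E_t\in\F_t$ be events that eventually hold. Suppose that there are constants $c,C>0$ and $t_0$ such that, on $E_t$ and for $t\ge t_0$,
\[
|X_{t+1}-X_t|\le Ch_t,\qquad\text{and}\qquad \E[X_{t+1}-X_t\mid\F_t]\le-ch_t\ \text{ if }X_t>0 .
\]
Then $\limsup_tX_t\le0$ almost surely.
\end{lemma}

\begin{proof}
Put $Z_t=\max(X_t,0)^p$ and $K=\max(C,2^pC^2/c)$. Take any $T\ge t_0$ beyond which $ch_t\le B$, and work on $E_t$ with $t\ge T$. If $X_t\le Kh_t$, then $Z_{t+1}\le(2Kh_t)^p$. If $X_t>Kh_t$, the binomial theorem gives
\[
Z_{t+1}\le Z_t+pX_t^{p-1}(X_{t+1}-X_t)+2^pC^2h_t^2X_t^{p-2},
\]
and the last term is at most $ch_tX_t^{p-1}$. In both cases
\begin{equation}\label{eq:Z}
\E[Z_{t+1}\mid\F_t]\le(1-ch_t/B)Z_t+(2Kh_t)^p .
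\end{equation}
Let $Y_t=Z_t$ if $E_T,\dots,E_{t-1}$ all hold, and $Y_t=0$ otherwise. Then $Y_t$ satisfies \eqref{eq:Z} everywhere, so $W_t=Y_t+\sum_{k\ge t}(2Kh_k)^p$ is a non-negative supermartingale. Iterating \eqref{eq:Z} gives
\[
\E W_t\le B^p\prod_{k=m}^{t-1}(1-ch_k/B)+\sum_{k\ge m}(2Kh_k)^p\qquad(T\le m\le t),
\]
so $\E W_t\to0$. For $\gamma>0$ the maximal inequality yields
\begin{equation}\label{eq:tail}
\Pr\Big(\sup_{k\ge t}X_k\ge\gamma\Big)\le\Pr(E_k\text{ fails for some }k\ge T)+\gamma^{-p}\,\E W_t .
\end{equation}
Let $t\to\infty$ and then $T\to\infty$.
\end{proof}

From now on $\F_t$ is the history of stages $0,\dots,t-1$, \emph{before $s^t$ is drawn}. It determines $\pi^t$, the counters $n^t,n_i^t$ and the estimates $q_i^{t-1}$, though not $q_i^t$. With this choice every coordinate has a chance of being updated at once: for $t\ge1$,
\begin{equation}\label{eq:visit}
\Pr(s^t=s\mid\F_t)\ge\zeta,\qquad \Pr(s^t=s,\,a_i^t=a_i\mid\F_t)\ge\kappa:=\zeta\min_j\frac{\theta_j}{|A_j|}.
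\end{equation}
Let $G_t\in\F_t$ be the event that $n^t(s)\ge\frac{\zeta}{1+\zeta}(t+1)$ and $n_i^t(s,a_i)\ge\frac{\kappa}{1+\kappa}(t+1)$ for all $i,s,a_i$.

\begin{lemma}[Counters]\label{lem:count}
The events $G_t$ eventually hold. On $G_t$:
\begin{itemize}
\item[(a)] the step sizes in \eqref{eq:critic} and \eqref{eq:actor} at stages $t-1$ and $t$ are within constant factors of $\alpha_1(t+1)$ and $\beta_1(t+1)$, respectively;
\item[(b)] $\beta_i^t(s)\le RA_\zeta\,\beta_j^t(s')$ for all $i,j,s,s'$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $N_t$ be one of the counters, $x\in\{\zeta,\kappa\}$ its bound in \eqref{eq:visit}, and $f_t=N_t/(t+1)$. Then $f_{t+1}-f_t=(N_{t+1}-N_t-f_t)/(t+2)$. For each $x'<x$, Lemma~\ref{lem:drift} applies to $X_t=x'-f_t$ with $h_t=1/(t+2)$, $c=x-x'$ and $E_t$ the sure event. Hence $\liminf_tf_t\ge x>x/(1+x)$.

On $G_t$, the step sizes in (a) have arguments between $\frac\kappa{1+\kappa}(t+1)$ and $t+1$, so (a) follows from Assumption~\ref{as:step}(i), (iii) and (v). If $s\ne s'$, then $\zeta(n^t(s')+1)\le\zeta(t+1-n^t(s))\le n^t(s)$, so $\beta_i^t(s)\le A_\zeta\beta_i^t(s')$. The last inequality also holds for $s=s'$, and (b) follows.
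\end{proof}

The next lemma collects the facts that we need about the game. We use the norm $\|\pi'-\pi\|=\sum_j\max_s\|\pi_j'(s)-\pi_j(s)\|_1$.

\begin{lemma}\label{lem:game}
For $\pi,\pi'\in\Pi$ and $i\in I$:
\begin{itemize}
\item[(a)] $\|Q_i(\pi')-Q_i(\pi)\|_\infty\le u_{\max}(1-\delta)^{-2}\|\pi'-\pi\|$;
\item[(b)] uniformly in $\pi$ and $\pi'$,
\[
(1-\delta)\big(\Phi(\mu,\pi')-\Phi(\mu,\pi)\big)=\sum_{i,s}d_\mu^\pi(s)\,(\pi_i'(s)-\pi_i(s))^\top Q_i(s;\pi)+o(\|\pi'-\pi\|);
\]
\item[(c)] if $\pi\notin\NE(\epsilon)$, then $\sum_{i,s}d_\mu^\pi(s)g_i(s;\pi)>(1-\delta)\epsilon/D$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Replacing $\pi$ by $\pi'$ changes the law of $(a_{-i},s',a_i')$ in \eqref{eq:T} by at most $\|\pi'-\pi\|$ in $\ell^1$. For $q=Q_i(\pi)$ the integrand is bounded by $U$. Hence $\|Q_i(\pi')-Q_i(\pi)\|_\infty\le\delta\|Q_i(\pi')-Q_i(\pi)\|_\infty+U\|\pi'-\pi\|$.

(b) Suppose first that $\pi'=(\pi_i',\pi_{-i})$. The vector $v(s)=V_i(s,\pi')-V_i(s,\pi)$ satisfies $v(s)=(\pi_i'(s)-\pi_i(s))^\top Q_i(s;\pi)+\delta(P^{\pi'}v)(s)$. Solving for $v$ gives the performance difference identity
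\begin{equation}\label{eq:pd}
(1-\delta)\big(V_i(\rho,\pi')-V_i(\rho,\pi)\big)=\sum_sd_\rho^{\pi'}(s)\,(\pi_i'(s)-\pi_i(s))^\top Q_i(s;\pi).
\end{equation}
For general $\pi'$, switch one player at a time and add up \eqref{eq:pd} with $\rho=\mu$. The intermediate profiles are within $\|\pi'-\pi\|$ of $\pi$, and $d_\mu$ and $Q_i$ are uniformly continuous on $\Pi$.

(c) For some $i$ and $\rho\in M$, the best response $\pi_i^\dagger$ gains more than $\epsilon$. By \eqref{eq:pd}, $(1-\delta)\epsilon<\sum_sd_\rho^{\pi_i^\dagger,\pi_{-i}}(s)g_i(s;\pi)$. Finally, $d_\rho^{\pi_i^\dagger,\pi_{-i}}\le D(1-\delta)\mu\le Dd_\mu^\pi$.
\end{proof}

In the rest of this section, $O(\cdot)$ and $o(\cdot)$ denote deterministic bounds that are valid on $G_t$. Write $Q_i^t=Q_i(\pi_i^t,\pi_{-i}^{t,\theta})$.

\begin{lemma}[Critics]\label{lem:critic}
For every $i$, $\|q_i^t-Q_i^t\|_\infty\to0$ almost surely.
\end{lemma}

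\begin{proof}
Let $h_t=\alpha_1(t+1)$, $\bar q^t=\E[q_i^t\mid\F_t]$ and $e^t=\bar q^t-Q_i^t$. By Lemma~\ref{lem:count}(a), each of $q_i^t,\bar q^t,\bar q^{t+1}$ is within $O(h_t)$ of $q_i^{t-1}$. By Lemma~\ref{lem:game}(a), $Q_i^{t+1}-Q_i^t=O(\beta_1(t+1))=o(h_t)$. So $e^{t+1}-e^t=O(h_t)$, and it suffices to show that $e^t\to0$.

Fix $(s,a_i)$, and let $\T$ be the map \eqref{eq:T} for the profile $(\pi_i^t,\pi_{-i}^{t,\theta})$, so that $\T Q_i^t=Q_i^t$. Given $\F_t$ and $(s^t,a_i^t)=(s,a_i)$, the bracket in \eqref{eq:critic} has mean
\[
(\T q_i^t-q_i^t)(s,a_i)=(\T\bar q^t-\T Q_i^t-e^t)(s,a_i)+O(h_t).
\]
Since $\E[\bar q^{t+1}-\bar q^t\mid\F_t]=\E[q_i^{t+1}-q_i^t\mid\F_t]$ and $\T$ is a $\delta$-contraction, we get, for either sign,
\begin{equation}\label{eq:edrift}
\pm\E[e^{t+1}(s,a_i)-e^t(s,a_i)\mid\F_t]\le w_t\big(\delta\|e^t\|_\infty\mp e^t(s,a_i)\big)+o(h_t).
\end{equation}
Here $w_t=\alpha_i^t(s,a_i)\Pr(s^t=s,a_i^t=a_i\mid\F_t)$ is at least a positive constant times $h_t$, by \eqref{eq:visit}.

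Suppose that eventually $\|e^t\|_\infty\le r$, for a constant $r>0$. By \eqref{eq:edrift}, Lemma~\ref{lem:drift} applies to $X_t=\pm e^t(s,a_i)-\frac{1+\delta}2r$ with $E_t=G_t\cap\{\|e^t\|_\infty\le r\}$. Since $\frac{1+\delta}2<\frac{2+\delta}3$, eventually $\|e^t\|_\infty\le\frac{2+\delta}3r$. Start from $r=2U$ and iterate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:theta}, we can choose $\gamma>0$ so small that $\chi=2\Theta u_{\max}/(1-\delta)^2+2\gamma$ satisfies
\[
c:=\eta(1-\delta)\epsilon/D-2|I|\chi>0 .
\]
We apply Lemma~\ref{lem:drift} with
\[
X_t=m_\epsilon-\Phi(\mu,\pi^t),\qquad h_t=\beta_1(t+1),\qquad E_t=G_t\cap\big\{\max_i\|q_i^{t-1}-Q_i^{t-1}\|_\infty\le\gamma\big\}.
\]
The events $E_t\in\F_t$ eventually hold, by Lemmas~\ref{lem:count} and~\ref{lem:critic}. By Lemma~\ref{lem:game}(b), $\Phi(\mu,\cdot)$ is continuous, so $X_t$ is bounded, and $X_{t+1}-X_t=O(h_t)$.

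Work on $E_t$ with $t$ large, so that $\|q_i^t-Q_i^t\|_\infty\le2\gamma$. Exploration moves a profile by at most $2\Theta$, so Lemma~\ref{lem:game}(a) gives $\|q_i^t-Q_i(\pi^t)\|_\infty\le\chi$. As $\br_i^t$ is optimal for $q_i^t(s^t)$,
\[
(\br_i^t-\pi_i^t(s^t))^\top Q_i(s^t;\pi^t)\ge g_i(s^t;\pi^t)-2\chi .
\]
Let $b_t=\max_{i,s}\beta_i^t(s)\ge h_t$. By \eqref{eq:visit} and Lemma~\ref{lem:count}(b), every product $\Pr(s^t=s\mid\F_t)\beta_i^t(s)$ lies in $[\eta b_t,b_t]$. Inserting \eqref{eq:actor} in Lemma~\ref{lem:game}(b), we obtain
\begin{align*}
(1-\delta)\,\E[X_t-X_{t+1}\mid\F_t]
&\ge\sum_{i,s}\Pr(s^t=s\mid\F_t)\,\beta_i^t(s)\,d_\mu^{\pi^t}(s)\big(g_i(s;\pi^t)-2\chi\big)-o(h_t)\\
&\ge b_t\Big(\eta\sum_{i,s}d_\mu^{\pi^t}(s)g_i(s;\pi^t)-2|I|\chi\Big)-o(h_t).
\end{align*}
If $X_t>0$, then $\pi^t\notin\NE(\epsilon)$, and by Lemma~\ref{lem:game}(c) the right side is at least $ch_t/2$ for large $t$. Lemma~\ref{lem:drift} now gives $\liminf_t\Phi(\mu,\pi^t)\ge m_\epsilon$ almost surely. Thus every limit point of $\pi^t$ in the compact set $\Pi$ belongs to $\Pi^*_\epsilon$, which is the asserted convergence.

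The two inclusions follow from the definition of $m_\epsilon$ and from $\NE(\epsilon)\subseteq\NE(\epsilon')$.
\end{proof}

\section{An example with heterogeneous step sizes}\label{sec:example}
The argument of \citet{MWPS} takes the relative update rates to lie in $[\zeta/A_\zeta,1]$. That bound compares different states under a common step-size sequence; it does not compare different players. The following game shows that the omission matters.

There are three players, with $A_1=\{-1,0,1\}$ and $A_2=A_3=\{-1,1\}$, and three states $0,+,-$. Let $\delta=1/2$ and let $\mu$ be uniform. For a small $\sigma>0$, all players receive
\[
u(0,a)=a_1(a_2+\sigma a_3)+\sigma\mathbf 1\{a_1=0\},\qquad u(+,a)=a_3-1,\qquad u(-,a)=0 .
\]
From $+$ and $-$ the next state is uniform, while $P(0|0,a)=\frac13$ and $P(\pm|0,a)=\frac13\pm\frac16a_2a_3$. The common value function is a potential. For $\lambda\in(0,1)$ and $R\ge1$, take
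\[
\alpha_i(n)=(n+2)^{-2/3},\qquad \beta_2(n)=\beta_3(n)=\frac{\lambda}{n+1},\qquad\beta_1(n)=\frac{\beta_2(n)}R .
\]
Assumptions~\ref{as:basic} and~\ref{as:step} hold with $\zeta=1/6$ and $A_\zeta=7$. Also $u_{\max}=2$ and $D_\mu\le6$, so the constant \eqref{eq:L} exceeds $10^{-5}$ whatever $\sigma,\lambda,R$ are. Hence $\epsilon=\sigma/12$ and $\theta_i=\theta:=10^{-7}\sigma$ satisfy $\Theta<L\epsilon$.

\begin{proposition}\label{prop:example}
There are $\sigma,R,\lambda$ and $\pi^0$ such that, for either choice of $M$, with probability at least $1/2$,
\[
\limsup_t\Phi(\mu,\pi^t)\le2\sigma/5<\sigma/2\le m_\epsilon .
\]
\end{proposition}

The proof is in Appendix~\ref{app:example}. As in cliff walking \citep{SB}, player~3's critic ignores the cost of her own exploration in state $+$. Player~2 does see this cost, and so prefers to play against player~3 in state $0$. The three players then chase one another as in the matching pennies game of \citet{Jordan}. Player~1 is too slow to profit from the oscillation, and she rarely selects the action $0$ that would guarantee her $\sigma$.

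\section{Conclusions}\label{sec:conclusion}
Three uses of one drift lemma prove the convergence theorem of \citet{MWPS}, with a constant that accounts for heterogeneous step sizes. Two questions about that constant remain. Proposition~\ref{prop:example} shows that some dependence on $R$ is needed, but not that the factor $1/R$ is sharp. Also, when equilibria are tested from all initial distributions, we do not know whether $D$ in \eqref{eq:theta} can be lowered to $D_\mu$; neither our proof nor the original one shows this.

\appendix
\section{Proof of Proposition~\ref{prop:example}}\label{app:example}
In this appendix $O(\cdot)$ hides absolute constants, and $\sigma$ is a sufficiently small absolute constant. Put $R=100/(\sigma\theta)$ and $\omega=\sigma^2/(10R)$. For a profile $\pi$, let $x,y,z$ be the means of $a_1,a_2,a_3$ in state $0$, and let $w$ be the probability of $a_1=0$ there. Let $v\le0$ be the mean payoff in state $+$, and put $\xi=Rx$.

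\paragraph{The potential.}
State $0$ has probability $1/3$ at every stage, so
\[
\Phi(\mu,\pi)=\tfrac23\big(x(y+\sigma z)+\sigma w\big)+2d_\mu^\pi(+)\,v .
\]
Player~1 can make the first term $2\sigma/3$ by playing $0$. Player~3 can make the second term $0$ by playing $1$ in state $+$. Neither deviation affects the other term, so $m_\epsilon\ge2\sigma/3-2\epsilon=\sigma/2$. On the other hand, $\Phi(\mu,\pi)\le2\sigma/5$ whenever
\begin{equation}\label{eq:trap}
|\xi|\le2\quad\text{and}\quad w\le1/2 .
\end{equation}
We show that, with probability at least $1/2$, \eqref{eq:trap} holds for all large $t$.

\paragraph{Accurate critics.}
There is a deterministic $T^*$, independent of $\lambda$, such that the event
\[
H=\big\{\|q_i^t-Q_i^t\|_\infty\le\omega\text{ for all $i$ and all }t\ge T^*\big\}
\]
has probability at least $1/2$. Indeed, the proofs of Lemmas~\ref{lem:count} and~\ref{lem:critic} reach accuracy $\omega$ after finitely many applications of Lemma~\ref{lem:drift}. These need only an upper bound on the policy steps, and $\beta_i(n)\le1/(n+1)$, so their data $h_t,p,B,c,C,t_0$ can be chosen independently of $\lambda$. The bound on $\E W_t$ depends only on these data and on $T$. By induction along the applications, the left side of \eqref{eq:tail} therefore tends to $0$ uniformly in $\lambda$ in each of them.

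Choose $\pi^0$ with $\xi=3\sigma/2$, $y=1$, $z=-1$ and $w=v=0$. Each policy entry moves by at most $\lambda T^*$ before time $T^*$. So we can fix $\lambda\le\sigma/2$ so small that at time $T^*$ we have $|v|\le\omega$ and
\begin{equation}\label{eq:start}
\xi\in[\sigma,2\sigma],\qquad y\ge1/2,\qquad z\le-1/2,\qquad w\le1/4 .
\end{equation}
From now on we work on $H$, with $t\ge T^*$.

\paragraph{The responses.}
The values of states $+$ and $-$ differ by the mean payoff in state $+$. This is $v$ in $Q_3^t$. In $Q_1^t$ and $Q_2^t$, which include player~3's exploration, it is $v'=(1-\theta)v-\theta\le-\theta$. Up to terms that do not depend on the player's own action,
\begin{align*}
Q_1^t(0,a_1)&=(1-\theta)(y+\sigma z)a_1+\sigma\mathbf 1\{a_1=0\}, &
Q_2^t(0,a_2)&=(1-\theta)(x+v'z/12)a_2,\\
Q_3^t(0,a_3)&=(1-\theta)(\sigma x+vy/12)a_3, &
Q_3^t(+,a_3)&=a_3 .
\end{align*}
An action that leads by more than $2\omega$ is the selected response. Thus player~3 always selects $1$ in state $+$, and $|v|\le\omega$ persists. Let $r_i\in[-1,1]$ be the mean action under $\br_i^t$ at a visit to state $0$. As long as $|\xi|\le2$, that is, $|x|\le\sigma\theta/50$, we get
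\begin{equation}\label{eq:rules}
r_1=\sign y\ \text{ if }|y|\ge4\sigma,\qquad
r_2=-\sign z\ \text{ if }|z|\ge\sigma,\qquad
r_3=\sign\xi\ \text{ if }|\xi|\ge\sigma .
\end{equation}
At such a visit, with $b=\beta_2^t(0)\le\sigma/2$, the triple $(\xi,y,z)$ changes by $b\,(r_1-\xi/R,\ r_2-y,\ r_3-z)$. Measure time by the sum of these numbers $b$, which diverges almost surely. While $r_1=\pm1$, the variable $\xi$ moves in that direction at speed $1+O(\sigma)$, by steps of at most $\sigma$. While $r_2$ is constant for a time $\tau=O(1)$, the distance from $y$ to $r_2$ shrinks by the factor $\prod(1-b)=e^{-\tau}+O(\sigma)$. The same holds for $z$ and $r_3$.

\paragraph{The cycle.}
Starting from \eqref{eq:start}, the rules \eqref{eq:rules} force three phases. Each ends with one variable crossing the interval around $0$ on which its rule is silent. The response driving that variable stays fixed during the crossing, so the crossing takes time $O(\sigma)$ and changes $\xi,y,z$ by $O(\sigma)$.
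\begin{enumerate}
\item $(r_1,r_2,r_3)=(1,1,1)$ until $z$ rises past $-\sigma$. Up to $O(\sigma)$, this takes a time between $\ln\frac32$ and $\ln2$. Then $z$ crosses to $z\ge\sigma$, and $y\ge\frac12-O(\sigma)$.
\item $(r_1,r_2,r_3)=(1,-1,1)$ until $y$ falls past $4\sigma$. Up to $O(\sigma)$, this again takes a time between $\ln\frac32$ and $\ln2$. Then $y$ crosses to $y\le-4\sigma$. The total time $\ell$ so far satisfies $\ln\frac94-O(\sigma)\le\ell\le\ln4+O(\sigma)$, and $\xi$ has risen to $\ell+O(\sigma)<2$.
\item $(r_1,r_2,r_3)=(-1,-1,1)$ until $\xi$ falls past $\sigma$, which takes time $\ell+O(\sigma)$. Then $\xi$ crosses into $[-2\sigma,-\sigma]$. The phase began with $y\le0\le z$, so now both $-y$ and $z$ are at least $1-e^{-\ell}-O(\sigma)\ge\frac59-O(\sigma)>\frac12$.
\end{enumerate}
Throughout, $|\xi|\le2$. Player~1 can put weight on action $0$ only during the crossing in the second phase, so $w$ rises by $O(\sigma)/R$ and stays below $1/2$. The third phase lasts at least $1/2$ and multiplies $w$ by at most $e^{-1/(2R)}$. Hence it ends with $w\le(\frac14+O(\sigma)/R)e^{-1/(2R)}\le\frac14$.

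We have returned to \eqref{eq:start} with $(\xi,y,z)$ replaced by $(-\xi,-y,-z)$. The rules \eqref{eq:rules} and the updates are symmetric under this change of sign. The three phases therefore repeat forever, and \eqref{eq:trap} holds for all $t\ge T^*$. \qed

\end{document}
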